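# Incremental Learning without Small Initialization in Gradient Flow on Asymmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow (GF) on a factorized model $UV^\top$ often learns the singular components of its target one after another, a behavior usually attributed to small initialization. We show that small initialization is not needed. For Gaussian factors of width $r$, where the factor of larger expected norm is $n\times r$ with entry variance $a$, the relevant parameter is $\theta=r/(n+1/a)$. It is small at every variance once $r\ll n$. For small $\theta$, except when two large factors have nearly equal norms, we determine the trajectory through any fixed number of separated leading singular values, with no assumption on the rest of the spectrum. Each component follows an explicit sigmoid whose timing has independent chi-squared fluctuations. We deduce a necessary and sufficient condition for early stopping to find the best low-rank approximation. For narrow models, every variance works on targets of stable rank $O(r)$, whereas a noise bulk imposes a sharp threshold on the variance.

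## I. Introduction

What makes a neural network learn the dominant features of its data before the weak ones? This ordering, called *incremental learning*, is one explanation of why early stopping produces simple models. It is best understood for matrix factorization, where GF started near the origin passes close to the best approximations of the target of rank one, two, and so on [1]–[3]. Min and Vidal [1] ask how small the variance of a random initialization must be for this to occur, and when training should be stopped. They give sufficient conditions for symmetric factorization from a full-rank initialization, and leave rank-deficient initializations and asymmetric factorization open.

One line of work uses *closed-form solutions*. The asymmetric flow reduces to a Riccati equation when the imbalance $U^\top U-V^\top V$ is exactly a multiple of the identity [4]–[6]. Martin, Bach and Biroli [7] analyze this solution when the width is proportional to the dimension, one factor is zero, and the other has orthogonal columns of equal norm. They obtain incremental learning as the scale vanishes. For a symmetric model with a power-law target and variance $1/n$, Ben Arous, Erdogdu, Vural and Wu [8] prove sequential recovery at times proportional to $\log(n/r)$, so in that model the dimension already separates time scales. Independent Gaussian factors of width $r\ge2$, however, do not have scalar imbalance.

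A second line uses *trajectory analysis* [9]–[11]. The closest result is that of Jiang, Chen and Ding [10], who prove incremental learning for gradient descent on an arbitrary asymmetric target. Their initialization has norm at most a negative power of the dimension, with an exponent inversely proportional to the spectral gap. Tu, Aranguri and Jacot [12] study a wider range of variances, for networks much wider than the dimension.

In this paper, we address both questions of [1] for asymmetric factorization from Gaussian factors, without assuming that they are small. The order of learning and the low rank of the intermediate models turn out to require different conditions.

- The components are learned in order whenever $\theta=r/(n+1/a)$ is small, under the assumptions of Section II-B. We give the learning curves, the law of the transition times, and the stopping intervals (Theorem 4).
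- On these intervals the distance to the best low-rank approximation is given by an explicit scalar $\beta(t)$. One value of $\beta$ decides whether *any* stopping time succeeds (Theorem 6).
- For narrow models, this condition holds at every variance if the target has stable rank $O(r)$ (Corollary 5). With a noise bulk of edge $\tau$, the critical variance for rank $K$ is $r^{-1}(r/n)^{\sigma_K/(\sigma_K-\tau)}$ (Corollary 7).

We treat the flow as a perturbation of a solvable one, as proposed in [1] for small scales. Here the perturbation may be large in absolute terms, and a direct Gronwall estimate would amplify it by a power of $1/\theta$. The main step is an approximate conservation law that avoids this loss.

Section II sets up the flow and collects basic estimates. Section III states and proves the main results, and Section IV concludes.

*Notations*: $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $|\cdot|$ is the Euclidean norm. $O(x)$ is a scalar or matrix of norm at most $Cx$. We write $x\asymp y$ if $cy\le x\le Cy$, in the semidefinite order for matrices. Lists of singular values are padded with zeros.

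## II. Preliminaries: Gradient Flow on Asymmetric Matrix Factorization

Let $Y\in\mathbb R^{n\times m}$ have singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. Let $Y_k$ be its best rank-$k$ approximation, with $Y_0=0$. For $U\in\mathbb R^{n\times r}$, $V\in\mathbb R^{m\times r}$ and $W=UV^\top$, GF on $\mathcal L=\frac12\|Y-W\|_F^2$ is
$$\dot U=(Y-W)V,\qquad \dot V=(Y-W)^\top U. \tag{1}$$
The entries of $U(0)$ and $V(0)$ are independent, with laws $\mathcal N(0,a)$ and $\mathcal N(0,b)$. We label the factors so that $an\ge bm$, with $a>0$ and $b\ge0$. By rotational invariance we take $Y$ diagonal. Thus $W_{kl}$ is the coefficient of $W$ on the $k$-th left and $l$-th right singular vectors of the target.

### A. Closed-form solution and its perturbation

The imbalance is conserved along (1) [13]. Write it as
$$U^\top U-V^\top V=\lambda I+E,\qquad \lambda=an-bm\ge0 .$$
Put $Q=V^\top V$ and let $u_i,v_i$ be the rows of the factors, with $u_i=0$ for $i>n$. For $i\le m$,
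$$\dot u_i=\sigma_iv_i-u_iQ,\qquad \dot v_i=\sigma_iu_i-\lambda v_i-v_iQ-v_iE. \tag{2}$$
Define
$$\rho_i=\frac{\sqrt{\lambda^2+4\sigma_i^2}-\lambda}{2},\qquad h_i(t)=e^{\rho_it}\int_0^te^{-(2\rho_i+\lambda)s}\,ds .$$
Then $\rho_i(\rho_i+\lambda)=\sigma_i^2$ and
$$\dot h_i(t)=e^{-\lambda t}+\sigma_i^2\int_0^te^{-\lambda(t-s)}h_i(s)\,ds. \tag{3}$$
Iterating (3) shows that $h_i$ and $\dot h_i$ are nonnegative and nondecreasing in $\sigma_i$.

**Proposition 1.** *Let $\partial_t\Psi(s,t)=-\Psi(s,t)Q(t)$ with $\Psi(s,s)=I$, and let $\hat v_i=\sigma_ih_iu_i(0)+\dot h_iv_i(0)$. Then*
$$v_i(t)=\hat v_i(t)\Psi(0,t)-\int_0^t\dot h_i(t-s)\,v_i(s)E\,\Psi(s,t)\,ds. \tag{4}$$
*If $\sigma_k>0$, put*
$$x_k=\frac{\sigma_ku_k+\rho_kv_k}{\sqrt{\rho_k}\,(2\rho_k+\lambda)},\qquad z_k=v_k-\sqrt{\rho_k}\,x_k .$$
*Then $u_k=\sqrt{\rho_k+\lambda}\,x_k-(\rho_k/\sigma_k)z_k$, and*
$$\begin{aligned}\dot x_k&=\rho_kx_k-x_kQ-\tfrac{\sqrt{\rho_k}}{2\rho_k+\lambda}\,v_kE,\\ \dot z_k&=-(\rho_k+\lambda)z_k-z_kQ-\tfrac{\rho_k+\lambda}{2\rho_k+\lambda}\,v_kE.\end{aligned} \tag{5}$$

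*Proof.* In (2), the matrix $B_i=\begin{bmatrix}0&\sigma_i\\ \sigma_i&-\lambda\end{bmatrix}$ acts on the left and $Q$ acts on the right. The second row of $e^{tB_i}$ is $(\sigma_ih_i,\dot h_i)$, so (4) is variation of constants. The remaining identities follow by substitution. ∎

When $E=0$, one has $(\Psi\Psi^\top)^{-1}=I+2\int_0^t\hat V^\top\hat V$ for $\Psi=\Psi(0,t)$, which gives the closed form of [4]–[6]. When $\lambda=0$, the variables $x_k,z_k$ are, up to scaling, the symmetrization used in [9].

### B. Additional settings

Let
$$\theta=\frac{r}{n+1/a},\qquad L=\log\frac1\theta,\qquad \nu=1+\lambda,\qquad \omega=\frac{1+an}{\nu}.$$
We fix an integer $K\ge1$ and $\delta\in(0,\frac12)$, and assume:

- **(A1)** $K\le r$, and $\sigma_k-\sigma_{k+1}\ge\delta$ for $1\le k\le K$.
- **(A2)** $b\le a/\delta$ and $\omega\le\theta^{\delta-1/2}$.

Nothing else is assumed about $Y$. For small $\theta$, (A2) holds in each of these cases:

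- equal variances of any size, with $m\le(1-\delta)n$;
- $b=0$, with any variance $a$ and any shape, as in low-rank adaptation [14];
- the fan-in scaling $a=1/r$, $b=1/m$, with $r\le m$;
- equal variances $O(1/n)$ with any $m\le n$, which includes small initialization at every width.

Throughout, $\theta$ is below a threshold depending only on $K,\delta$. The constants $c,C>0$ depend only on $K,\delta$ and may change between occurrences. In particular, $\theta^c$ absorbs constants and powers of $L$.

The spectrum beyond $\sigma_K$ enters through the following deterministic functions:
$$g_i=a\sigma_i^2h_i^2+b\dot h_i^2,\qquad g=\sum_{K<i\le m}g_i,\qquad \gamma(t)=1+2\int_0^tg,$$
$$\kappa=g/\gamma,\qquad \beta=\sqrt{\kappa(\kappa+\lambda)} .$$
The *clock* of component $k\le K$ is
$$\mu_k(t)=\frac{r\,(a\sigma_k^2+b\rho_k^2)}{\rho_k(2\rho_k+\lambda)^2}\cdot\frac{e^{2\rho_kt}}{\gamma(t)},\qquad \dot\mu_k=2(\rho_k-\kappa)\mu_k .$$
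Define $T_k$ by $\mu_k(T_k)=1$. We also set $T_0=\nu L/16$ and fix the horizon $T_{K+1}=T_K+\delta^2\nu L/128$.

For large variances, a fast initial transient is followed by slow motion with time unit $\nu$. To cover both, we measure errors with
$$j(t)=\frac1\nu+e^{-\delta\nu t/4},\qquad w(t)=j(t)^2\Big(\nu+\frac{1+an}{\gamma(t)}\Big)\ge\frac1\nu .$$
Finally, put $A(t)=a\sum_{K<i\le n}e^{2\rho_it}+b\sum_{K<i\le m}e^{2\rho_it}$.

**Lemma 2.** *Under (A1) and (A2):*

*(a) $\mu_k\le C\theta^{1/4}$ on $[0,T_0]$, and $c/\nu\le\rho_k-\kappa\le2/\nu$ on $[T_0,\infty)$. Each $T_k$ exists and is unique, and $T_{k+1}-T_k\asymp\nu L$ for $0\le k\le K$.*

*(b) $ar\,e^{2\rho_{K+1}t}\le\theta^c\nu\gamma(t)$ on $[0,T_{K+1}]$.*

*(c) $j^2A\le C\gamma w$, $\kappa\le Cw$, and $\int_0^{T_{K+1}}w\le CL$. For $t\ge\nu$, we have $w\le C/\nu$ and $\gamma\ge c\omega$.*

*Proof.* From $\rho_i(\rho_i+\lambda)=\sigma_i^2$ we obtain, for $k\le K$,
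$$\rho_i\le\frac2\nu,\qquad \rho_k-\rho_{k+1}\ge\frac{\delta^2}{2\nu},\qquad \rho_k+\lambda\ge\frac{\delta\nu}2 .$$
Hence $\mu_k(0)\asymp ar/\nu=\omega\theta\le\sqrt\theta$. Unless $\lambda=\sigma_i=0$, in which case $h_i=t$, we have
$$e^{-\rho_it}\dot h_i=\frac{\rho_i+(\rho_i+\lambda)e^{-(2\rho_i+\lambda)t}}{2\rho_i+\lambda}.$$
Treating $\lambda\le1$ and $\lambda\ge1$ separately gives
$$\sigma_ih_i\le Cje^{\rho_it},\quad \dot h_i\le Cj^2e^{\rho_it},\quad g_i\le Caj^2e^{2\rho_it},\quad g\le Cj^2A. \tag{6}$$
Both $e^{-\rho_it}h_i/t$ and $e^{-\rho_it}\dot h_i/t$ are nonincreasing. Also $\int_0^ts^2e^{2\rho s}ds\ge t^3e^{2\rho t}/(3+2\rho t)$ for $\rho\ge0$. Therefore, for $0<s\le t$,
$$g_i(t)\le\frac{t^2}{s^2}e^{2\rho_i(t-s)}g_i(s),\qquad g_i(t)\le\Big(2\rho_i+\frac3t\Big)\int_0^tg_i. \tag{7}$$
Since $\sigma_i^2/(2\rho_i+\lambda)^2\ge\rho_i/(4\nu)$, we also have
$$g_i(t)\ge\frac{ca\rho_i}{\nu}e^{2\rho_it}\ \text{ if }\rho_it\ge\tfrac12,\qquad \int_0^tg_i\ge\frac{ca}{\nu}e^{2\rho_it}\ \text{ if }\rho_it\ge1. \tag{8}$$

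(a) The first bound follows from $\mu_k(t)\le\mu_k(0)e^{4t/\nu}$. The second follows from $\kappa\le\rho_{K+1}+3/(2t)$, a consequence of (7). By (6), $\gamma(T_0)\le C\omega L\theta^{-1/4}$, so $\mu_k(T_0)\ge\theta^C$. Thus $T_k$ is unique and $T_k-T_0\asymp\nu L$. For $1\le k<K$ we have $\mu_{k+1}/\mu_k\le\theta^c$ after $T_0$, which separates consecutive times.

(b) The ratio $are^{2\rho_{K+1}t}/(\nu\gamma)$ is at most $C\mu_Ke^{-\delta^2t/\nu}$. This is $O(\theta^{1/4})$ before $T_0$. On $[T_0,T_{K+1}]$ it is at most $Ce^{\delta^2L/32-\delta^2L/16}$.

(c) The terms of $A$ with $\rho_it<1$ sum to at most $Can$. By (8), the others sum to at most $C\nu\gamma$. With (6), this proves the first two bounds.

Next, $\dot h_i\ge e^{-\lambda t}$ gives $\gamma\ge1+cb(m-K)\min(t,1/\nu)$. Moreover,
$$\nu+b(m-K)=1+an-bK\ge(1+an)(1-\theta/\delta).$$
Hence $\gamma\ge c[1+(1+an)\min(t,1/\nu)]$. It follows that $\int_0^{1/\nu}w\le C\log(2\omega)\le CL$. For $t\ge1/\nu$ it follows that $\gamma\ge c\omega$ and $w\le C\nu j^2$, which gives the remaining claims. ∎

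Let $U_\perp,V_\perp,\hat V_\perp$ consist of the rows with $K<i\le m$, and let $D(t)=\mathrm{diag}\{e^{\rho_it}\}_{K<i\le m}$. Let $X$ have rows $x_1,\dots,x_K$, and put
$$G=XX^\top,\qquad M=\mathrm{diag}\{\mu_k\}_{k\le K},\qquad \Gamma=M(0)^{-1/2}G(0)M(0)^{-1/2}.$$
The matrix $\sqrt r\,M(0)^{-1/2}X(0)$ is standard Gaussian. Write $\Gamma=B\Xi B^\top$, with $B$ unit lower triangular and $\Xi=\mathrm{diag}\{\xi_k\}$. By Gram–Schmidt (Bartlett's decomposition), the $\xi_k$ are independent and $r\xi_k\sim\chi^2_{r-k+1}$.

**Lemma 3.** *With probability at least $1-\delta$, we have $\|E\|\le C\nu\theta^\delta$, $\Gamma\asymp I$, $|v_k(0)|^2\le Car$ for $k\le K$, and for all $t\le T_{K+1}$,*
$$\|D(t)U_\perp(0)\|^2+\|D(t)V_\perp(0)\|^2\le\frac{C\gamma w}{j^2},\qquad \|\hat V_\perp^\top\hat V_\perp-gI\|\le\theta^c\gamma w. \tag{9}$$

*Proof.* We use the following fact [15, Theorem 4.6.1]. A standard Gaussian $p\times d$ matrix $Z$ satisfies
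$$\|Z^\top Z-pI\|\le C\big(\sqrt{p(d+s)}+d+s\big)$$
with probability at least $1-2e^{-s}$. Each of the events below has probability at least $1-\delta/4$ for suitable constants.

The fact gives $\|E\|\le C(1+an)\sqrt\theta\le C\nu\theta^\delta$. It gives $\Gamma\asymp I$ for large $r$, and for the finitely many other $r$ we use that $\Gamma$ is almost surely invertible. Markov's inequality bounds $|v_k(0)|$.

For (9), let $y_i\in\mathbb R^{1\times2r}$ be the standardized row $(u_i(0),v_i(0))$, with absent or identically zero entries replaced by independent Gaussians. Apply the fact with $s=C+2\log p$ and take a union bound over $p$. For all $p\ge1$ and $\eta\in(0,1]$,
$$\Big\|\sum_{i=K+1}^{K+p}(y_i^\top y_i-I)\Big\|\le C(r^{1/3}p^{2/3}+r)\le C(\eta p+r\eta^{-2}).$$
Summation by parts then gives, for every finite nonincreasing sequence $q_i\ge0$,
$$\Big\|\sum_{i>K}q_i(y_i^\top y_i-I)\Big\|\le C\Big(\eta\sum_{i>K}q_i+r\eta^{-2}q_{K+1}\Big).$$
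With $\eta=1$, this bounds the first expression in (9) by $C(A+are^{2\rho_{K+1}t})$, and Lemma 2 applies.

For the second expression, use the $r\times r$ blocks of the sum with the three weights $a\sigma_i^2h_i^2$, $b\dot h_i^2$ and $\sqrt{ab}\,\sigma_ih_i\dot h_i$. Each is nonincreasing in $i$ and at most $g_i$. By (6) and Lemma 2, the result is at most $C\gamma w(\eta+\theta^c\eta^{-2})$. Choose $\eta=\theta^{c/3}$. ∎

## III. Main Results: Incremental Learning under Gaussian Initialization

We first determine the trajectory, and then use it to decide when early stopping succeeds.

### A. Incremental learning at arbitrary variance

A random $r$-dimensional subspace of $\mathbb R^n$ has squared overlap about $r/n$ with a given singular vector, whatever the variance. Each leading component of a narrow model therefore starts small relative to its final size. It grows at rate $\rho_k$, and the rest of the spectrum damps all components at a common rate $\kappa(t)$. The following theorem shows that this picture persists through all $K$ transitions.

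**Theorem 4** (Incremental learning under Gaussian initialization). *Assume (A1) and (A2), and let $\theta$ be below a threshold depending only on $K,\delta$. With probability at least $1-\delta$:*

*(i) For all $k,l\le K$ and $t\in[\nu,T_{K+1}]$,*
$$\Big|W_{kl}(t)-\mathbf 1_{k=l}\,\sigma_k\frac{\xi_k\mu_k(t)}{1+\xi_k\mu_k(t)}\Big|\le\theta^c,$$
*where the variables $r\xi_k\sim\chi^2_{r-k+1}$ are independent.*

*(ii) For $\theta^c\le\varepsilon\le\frac12$ and $0\le k\le K$, the interval*
$$\mathcal I_k=\Big[T_k+C\nu\log\frac1\varepsilon,\ T_{k+1}-C\nu\log\frac1\varepsilon\Big]$$
*is nonempty. For $t\in\mathcal I_k$, the first $r-k$ singular values of $W(t)-Y_k$ are within $\varepsilon$ of $\beta(t)$, and the others are at most $\varepsilon$. In particular,*
$$\big|\,\|W(t)-Y_k\|-\beta(t)\mathbf 1_{k<r}\,\big|\le\varepsilon .$$

*Proof.* We work on the event of Lemma 3. Put $R=\mathrm{diag}\{\rho_k\}_{k\le K}$, $\Omega=R-\kappa I$, $\Delta_k=\min(1,\sqrt{\mu_k})$, $\Delta=\mathrm{diag}\{\Delta_k\}$, and
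$$\hat G=\big(I+M^{-1/2}\Gamma^{-1}M^{-1/2}\big)^{-1}\asymp\Delta^2 .$$
Let $t_*\le T_{K+1}$ be the largest time such that, for $0\le s\le t\le t_*$,
$$\tfrac12\hat G(t)\preceq G(t)\preceq2\hat G(t),\qquad \|\Psi(s,t)\|^2\le2\gamma(s)/\gamma(t). \tag{10}$$
These bounds are strict at time zero because $\|G(0)\|\le C\sqrt\theta$. We show that they are strict on $[0,t_*]$. Continuity then gives $t_*=T_{K+1}$.

**The tail rows.** Fix $t'\le t_*$, write $\Psi=\Psi(0,t)$, and for $t\le t'$ put
$$f(t)=\sqrt{\gamma(t)}\,\|D(t'-t)V_\perp(t)\|,\qquad N=\frac{\sqrt{\gamma(t')w(t')}}{j(t')} .$$
The weight $D(t'-t)$ accounts for the future growth of each row at its own rate. By (6), (9) and (10),
$$\sqrt{\gamma(t)}\,\|D(t'-t)\hat V_\perp\Psi\|\le CNj(t).$$
By (4), (6) and (10),
$$\sqrt{\gamma(t)}\,\|D(t'-t)(V_\perp-\hat V_\perp\Psi)\|\le C\nu\theta^\delta\int_0^tj(t-s)^2f(s)\,ds .$$
Direct integration gives $\int_0^tj(t-s)^2j(s)\,ds\le C(L/\nu)j(t)$ for $t\le C\nu L$. Hence
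$$\sup(f/j)\le CN+C\theta^\delta L\sup(f/j),$$
and so $f\le CNj$. Taking $t=t'$ yields $\|V_\perp\|\le C\sqrt w$ and $\|V_\perp-\hat V_\perp\Psi\|\le\theta^c\sqrt w$. With $H=\gamma\Psi^\top\Psi$, the second bound in (9) now gives
$$V_\perp^\top V_\perp=\kappa H+O(\theta^cw). \tag{11}$$

**The leading rows.** By (10), $|x_k|\le C\Delta_k$. The function $\Delta_k\sqrt\gamma$ is nondecreasing, so $\|\Psi(s,t)\|\le\sqrt2\,\Delta_k(t)/\Delta_k(s)$. Variation of constants in (5) shows that $\zeta=|z_k|/\Delta_k$ satisfies
$$\zeta(t)\le C\sqrt\nu\,e^{-\delta\nu t/2}+C\nu\theta^\delta\int_0^te^{-\delta\nu(t-s)/2}\big(\nu^{-1/2}+\zeta(s)\big)ds .$$
Absorbing the integral term as above gives
$$\zeta\le C\big(\sqrt\nu\,e^{-\delta\nu t/4}+\theta^\delta/\sqrt\nu\big).$$
Before $T_0$ we have $\Delta_k\le C\theta^{1/8}$, and after $T_0$ we have $e^{-\delta\nu t/4}\le\theta^c/\nu$. Since $\nu j^2\le w$,
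$$|z_k|\le\theta^c\sqrt w,\qquad |v_k|\le C\Delta_k\sqrt w,\qquad |u_k|\le C\Delta_k\sqrt\nu. \tag{12}$$
Combining (5), (11) and (12),
$$Q=\kappa H+X^\top RX+O(\theta^cw),\qquad \dot X=RX-XQ+\Delta\,O(\theta^cw). \tag{13}$$

**An approximate conservation law.** Let $F=I-H-X^\top X$. Since $\dot H=2\kappa H-QH-HQ$, (13) gives
$$\dot F=-2Q+Q(I-F)+(I-F)Q+O(\theta^cw)=-QF-FQ+O(\theta^cw).$$
Because $Q\succeq0$, this equation does not amplify errors. We have $F(0)=O(\sqrt\theta)$ and $\int w\le CL$, so $\|F\|\le\theta^c$. Eliminating $H$ from (13),
$$Q=\kappa I+X^\top\Omega X+O(\theta^cw). \tag{14}$$
After $T_0$, $\Omega\succeq0$. Before $T_0$, $\|X\|^2\le C\theta^{1/4}$ and $\|\Omega\|\le Cw$. In both cases $Q\succeq(\kappa-\theta^cw)I$. As $\dot\gamma=2\kappa\gamma$, this implies
$$\|\Psi(s,t)\|^2\le(1+\theta^c)\,\gamma(s)/\gamma(t).$$
The second bound in (10) is therefore strict.

**A Riccati equation with relative error.** Substituting (14) into (13) gives
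$$\dot G=\Omega G+G\Omega-2G\Omega G+\Delta\,O(\theta^cw)\,\Delta .$$
Without the error, this is the Riccati equation of an Oja-type flow [16], which inversion makes linear. Indeed, $J=G^{-1}-I$ satisfies
$$\dot J=-\Omega J-J\Omega+\mathcal E,\qquad \pm\mathcal E\preceq\theta^cw\,\Delta^{-2},$$
where we used $G\asymp\Delta^2$. Hence the derivative of $M^{1/2}JM^{1/2}$ is $M^{1/2}\mathcal EM^{1/2}$, and its initial value is $\Gamma^{-1}-M(0)$.

The matrix $M\Delta^{-2}=\mathrm{diag}\{\max(1,\mu_k)\}$ is nondecreasing by Lemma 2(a). Integrating, we obtain
$$\pm(G^{-1}-\hat G^{-1})\preceq\theta^c\Delta^{-2}\preceq C\theta^c\hat G^{-1}.$$
The first bound in (10) is therefore strict too. Thus $t_*=T_{K+1}$ and $G=\hat G+O(\theta^c)$.

**Proof of (i).** Since $\Gamma\asymp I$, we have $\Xi\asymp I$ and $\|B\|\le C$. After $T_0$, $\mu_k/\mu_l\le\theta^c$ for $k>l$, so $\tilde B=M^{1/2}BM^{-1/2}=I+O(\theta^c)$. Then
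$$(I-\hat G)^{-1}=I+M^{1/2}\Gamma M^{1/2}=\tilde B\big(I+\Xi M+O(\theta^c)\big)\tilde B^\top,$$
and inverting gives
$$G=\Xi M(I+\Xi M)^{-1}+O(\theta^c). \tag{15}$$
This also holds before $T_0$, where both matrices are $O(\theta^{1/4})$. For $t\ge\nu$ we have $w\le C/\nu$. Proposition 1 and (12) then give
$$W_{kl}=\sqrt{(\rho_k+\lambda)\rho_l}\;G_{kl}+O(\theta^c),$$
which proves (i).

**Proof of (ii).** Let $s\ge0$ and $t\in[T_k+s\nu,\,T_{k+1}-s\nu]$, and put $\eta=e^{-cs}+\theta^c$. By Lemma 2(a) and (15), $G=\mathrm{diag}(I_k,0)+O(\eta)$. We may assume that $\eta$ is small.

Let the subscript $1$ denote the first $k$ rows of a matrix, and $2$ the remaining rows. Let $\Pi$ be the orthogonal projector onto $\ker X_1$. It has rank $r-k$, and $X_1^\top X_1=I-\Pi+O(\eta)$. From (12), (14) and $U^\top U=Q+\lambda I+E$,
$$V_2^\top V_2=\kappa\Pi+O(\eta/\nu),\qquad U_2^\top U_2=(\kappa+\lambda)\Pi+O(\eta\nu).$$
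By (12), $V_1\Pi=O(\theta^c/\sqrt\nu)$ and $U_1\Pi=O(\theta^c)$. Hence $\|U_2V_1^\top\|^2$ and $\|U_1V_2^\top\|^2$ are $O(\eta)$. By (i), $U_1V_1^\top=\mathrm{diag}\{\sigma_l\}_{l\le k}+O(\eta)$.

The remaining block $U_2V_2^\top$ has the same nonzero singular values as
$$(U_2^\top U_2)^{1/2}(V_2^\top V_2)^{1/2}=\beta\Pi+O(\sqrt\eta).$$
Here we used $\kappa\le C/\nu$ and the inequality $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$ for $S_1,S_2\succeq0$. Weyl's inequality with $s=C\log(1/\varepsilon)$ proves the claim on singular values. The intervals are nonempty by Lemma 2(a), provided $c$ is small enough. ∎

The theorem also identifies the randomness in the transition times. If $t_k$ is the first time after $\nu$ at which $W_{kk}=\sigma_k/2$, then $\xi_k\mu_k(t_k)=1+O(\theta^c)$. For fixed $r$, the variables $r/\mu_k(t_k)$ therefore converge jointly to independent $\chi^2_{r-k+1}$ variables as $\theta\to0$.

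The scalar $\beta$ measures how much of the tail the $r-k$ unused directions have fitted. It is negligible for targets of bounded rank, for square-summable spectra, and more generally in the following case.

**Corollary 5.** *Suppose also that $\|Y\|_F^2\le r/\delta$. Then, for $1\le k\le K$,*
$$T_k=\frac{L+O(\log L)}{\sqrt{\lambda^2+4\sigma_k^2}-\lambda},$$
*and on the event of Theorem 4, $\|W(t)-Y_k\|\le\varepsilon+C/L$ for all $t\in\mathcal I_k$. If $\lambda\ge\delta$ or $bm\le\theta^\delta$, the term $C/L$ can be replaced by $\theta^c$.*

*Proof.* For $t\le T_{K+1}$, put $q=\min(t,1/\lambda)\le CL/\nu$. Then $h_i\le qe^{\rho_it}$, and (3) gives $\dot h_i\le e^{-\lambda t}+\sigma_i^2qh_i$. Let $g_0=b(m-K)e^{-2\lambda t}$. By Lemma 2(b),
$$g_0\le g\le2g_0+CL^4\nu^{-2}a\|Y\|_F^2e^{2\rho_{K+1}t}\le2g_0+\theta^c\gamma/\nu .$$
Since $\gamma\ge2\int_0^tg_0$,
$$\frac{2g_0}{\gamma}\le\frac{2\lambda}{e^{2\lambda t}-1}\le\min\Big(\frac1t,\frac1{\lambda t^2}\Big),$$
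with the middle term read as $1/t$ when $\lambda=0$. Thus $\beta\le C/t+\theta^c\le C/L$ after $T_0$. In the two special cases, $\nu g_0/\gamma\le\theta^c$ after $T_0$, so $\beta\le\theta^c$.

Integrating the bound on $g$ gives $\gamma\le C\omega L$. Together with $\gamma\ge c\omega$ and $\mu_k(0)\asymp\omega\theta$, this yields $2\rho_kT_k=L+O(\log L)$. ∎

For narrow models on such targets, the variance changes the schedule but not the sequence of models. The transition times are proportional to $1/\sigma_k$ for small $\lambda$, as in [1], and to $\lambda/\sigma_k^2$ for large $\lambda$.

### B. A necessary and sufficient condition for early stopping

When $\beta$ is not small, the intervals $\mathcal I_k$ do not provide low-rank approximations. The next theorem shows that no other time does either.

**Theorem 6** (Criterion for early stopping). *Consider a sequence of problems satisfying (A1) and (A2) with fixed $K,\delta$, with $r>K$ and $\theta\to0$. Then*
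$$\inf_{t\ge0}\|W(t)-Y_K\|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\beta(T_K)\to0 .$$
*If $\beta(T_K)\ge\beta_0>0$, then eventually the infimum is at least $c(K,\delta,\beta_0)>0$ with probability at least $1-\delta$.*

*Proof.* Suppose that $\beta(T_K)\to0$, and fix $\varepsilon$. By (7) and the monotonicity of $\gamma$, we have $\beta\le\varepsilon^{-C}\beta(T_K)$ at the left endpoint of $\mathcal I_K$. Theorem 4(ii) gives error $\varepsilon+o(1)$ there. The assumptions remain valid when $\delta$ is decreased, so convergence in probability follows.

For the converse, passing to subsequences shows that it suffices to prove the last assertion. We work on the event of Lemma 3, and constants may now depend on $\beta_0$.

**The function $\beta$ stays bounded below.** We have $\kappa_0:=\kappa(T_K)\ge c/\nu$. Split $g=g_++g_-$, where $g_+$ collects the indices with $\rho_i\ge\kappa_0/2$. Put $\gamma_+=2\int_0^tg_+$ and $\gamma_-=\gamma-\gamma_+$. On $[T_K,T_{K+1}]$, (6), (7) and (8) give
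$$\nu g_+\asymp\gamma_+\asymp\frac a\nu\sum_{i>K:\ \rho_i\ge\kappa_0/2}e^{2\rho_it},\qquad g_-\le\Big(\frac{\kappa_0}2+\frac3{2t}\Big)\gamma_- .$$
The last inequality implies $g_+(T_K)\ge\kappa_0\gamma(T_K)/4$. Integrating it also gives
$$\gamma_-(t)\le Ce^{\kappa_0(t-T_K)}\gamma(T_K)\le C\nu g_+(t).$$
Hence $\kappa\ge c/\nu$, and $\beta\ge\beta_1$ on $[T_K,T_{K+1}]$ for a constant $\beta_1\in(0,1]$. Fix $\varepsilon=\beta_1/2$. Then $\|W-Y_K\|\ge\beta_1/2$ on $\mathcal I_K$.

**Times before $\mathcal I_K$.** For $\nu\le t\le\min\mathcal I_K$, we have $\xi_K\mu_K\le C$. Theorem 4(i) gives $\sigma_K-W_{KK}\ge c$.

For $t\le\nu$, we claim that $|v_K|\le C(1+\|W\|)/\sqrt\nu$. If $\lambda\le1$, this follows from the bound on $\zeta$ preceding (12). If $\lambda\ge1$, it follows from $U^\top U\succeq\lambda I+E\succeq\nu I/4$. By (12), we conclude that $|W_{KK}|\le\theta^c(1+\|W\|)$. This excludes $\|W-Y_K\|\le\delta/2$.

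**Times after $\mathcal I_K$.** From (1), $\frac{d}{dt}\mathrm{tr}\,Q=2\langle Y-W,W\rangle$. Therefore
$$2\mathcal L=\|Y\|_F^2-\|W\|_F^2-\frac{d}{dt}\mathrm{tr}\,Q. \tag{16}$$
On the middle third of $[T_K,T_{K+1}]$, Theorem 4 gives
$$\langle W,Y_K\rangle=\|Y_K\|_F^2+o(1),\qquad \|W-Y_K\|_F^2\ge(r-K)\beta_1^2/4 .$$
Thus $\|W\|_F^2\ge\|Y_K\|_F^2+cr$ there. Also $0\le\mathrm{tr}\,Q\le Cr/\nu$ by (14), so the last term of (16) has average $O(r/L)$ over that interval. Since the loss is nonincreasing, at all later times
$$\mathcal L\le\tfrac12\|Y-Y_K\|_F^2-cr .$$
On the other hand, $W-Y_K$ has rank at most $2r$, so
$$\mathcal L\ge\tfrac12\|Y-Y_K\|_F^2-2r\|W-Y_K\|.$$
Hence $\|W-Y_K\|\ge c$ at all these times. ∎

We now evaluate the criterion for noisy targets. The spectral assumption below is the usual one for $K$ distinct supercritical spikes plus Gaussian noise with $m\asymp n$ [17].

**Corollary 7** (Critical variance under noise). *Consider a sequence of problems satisfying (A1), with $a=b$, $m\le(1-\delta)n$, $r>K$ and $r/n\to0$. Suppose that $\sigma_K\to\sigma$ and $\sigma_{K+1}\to\tau>0$. Suppose also that, for each $\tau'<\tau$, eventually at least $c(\tau')n$ singular values exceed $\tau'$, where $c(\tau')>0$. Write*
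$$a=\frac1r\Big(\frac rn\Big)^{p},\qquad p_*=\frac{\sigma}{\sigma-\tau},$$
*where $p\in\mathbb R$ may vary along the sequence.*

*If $\liminf p>p_*$, then $\inf_t\|W(t)-Y_K\|\to0$ in probability. If $\limsup p<p_*$, then eventually this infimum exceeds a positive constant with probability at least $1-\delta$.*

*Proof.* Here $\theta\le r/n$ and $\omega\le1/\delta$, so Theorem 6 applies. Whenever $an\to0$, we have $\nu\to1$, $\rho_i=\sigma_i+o(1)$ uniformly in $i$, and
$$\mu_K\asymp\frac{e^{-L+2\rho_Kt}}{\gamma},\qquad an=e^{L(1/p-1+o(1))}. \tag{17}$$

Suppose that $\liminf p>p_*$. Then $an\to0$ and $\limsup\,(1/p-1+\tau/\sigma)<0$. For small fixed $\eta>0$ and $t\le(1+\eta)L/(2\sigma)$, the bound $g\le Can\,e^{2\rho_{K+1}t}$ is exponentially small in $L$. Thus $\gamma\to1$ on this interval, which contains $T_K$ by (17). It follows that $\beta(T_K)\to0$.

Suppose next that $\limsup p<p_*$ and that $\beta(T_K)\to0$ along a subsequence. Fix $\tau'\in(\tau/2,\tau)$, and let $\rho'$ be the rate associated with the singular value $\tau'$. At $t=T_K$, (8) gives
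$$\nu g\ge c\,(an/\nu)\,e^{2\rho'T_K}, \tag{18}$$
with constants now depending on $\tau'$. By (6) and (8), the indices with $\sigma_i\ge\tau/2$ contribute at most $C\nu g$ to $\gamma$. By (6) and (18), the others contribute at most $CLe^{-cL}\nu g$. Hence $\gamma\le1+C\nu g$.

Since $\nu\kappa\le\beta+\beta^2\to0$, we get $\gamma\to1$ and $\nu g\to0$. Then (18) and $\nu\le1+an$ force $an\to0$. Now (17) gives $T_K=(1+o(1))L/(2\sigma)$, and (18) becomes
$$\nu g\ge e^{L(1/p-1+\tau'/\sigma+o(1))}.$$
For $\tau'$ close to $\tau$ this diverges, a contradiction. So $\liminf\beta(T_K)>0$. ∎

For example, at fixed width with $\tau=\sigma/2$, the critical variance is $n^{-2+o(1)}$. At variance $1/n$ the leading components are still learned in order, but no stopping time returns $Y_K$.

### C. Remarks on other settings

*1) Large factors of equal norm.* The exponent $1/2$ in (A2) cannot be increased. Take $n=m$, $r=K=1$, $Y$ of rank one, and $a=b=n^{\eta-1/2}$ with $0<\eta<\frac12$. Then $\omega\asymp\theta^{-1/2-\eta}$ and $T_1\asymp\log n$, while $|E|$ is of order $n^\eta$ in probability.

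The pair $(u_1,v_1)$ is driven by the symmetric matrix $\begin{bmatrix}-V^\top V&1\\1&-U^\top U\end{bmatrix}$, whose largest eigenvalue is at most $1/|E|$. Thus
$$|W_{11}(t)|\le\big(u_1(0)^2+v_1(0)^2\big)e^{2t/|E|},$$
which tends to zero for $t\le C\log n$. Theorem 4(i) therefore fails. We do not determine whether, for general $r$, the order of learning survives in this regime on a different clock.

*2) Wide models.* For $r\ge n$, a small $\theta$ is equivalent to a small $ar$. This agrees with the boundary between the lazy and active regimes found in [12]. Our theorems make no claim when $\theta$ is of order one or larger.

## IV. Conclusion

We have shown that GF on asymmetric matrix factorization learns incrementally under (A1) and (A2) whenever $r/(n+1/a)$ is small. A small variance is one way to achieve this, and a narrow model is another. In narrow models, a small variance is needed only to keep the unused directions from fitting the tail of the spectrum, and $\beta(T_K)$ determines exactly when they do.

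Open directions include large factors of nearly equal norm, a number of transitions that grows with the dimension, and gradient descent with a fixed step size.

## References

[1] H. Min and R. Vidal, "Understanding incremental learning with closed-form solution to gradient flow on overparamerterized matrix factorization," arXiv:2508.20344, 2025.

[2] A. M. Saxe, J. L. McClelland, and S. Ganguli, "Exact solutions to the nonlinear dynamics of learning in deep linear neural networks," *ICLR*, 2014.

[3] G. Gidel, F. Bach, and S. Lacoste-Julien, "Implicit regularization of discrete gradient dynamics in linear neural networks," *NeurIPS*, 2019.

[4] K. Fukumizu, "Effect of batch learning in multilayer neural networks," *ICONIP*, 1998.

[5] S. Tarmoun, G. França, B. D. Haeffele, and R. Vidal, "Understanding the dynamics of gradient flow in overparameterized linear models," *ICML*, 2021.

[6] C. Dominé et al., "From lazy to rich: Exact learning dynamics in deep linear networks," *ICLR*, 2025.

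[7] S. Martin, F. Bach, and G. Biroli, "Silent alignment in two-layer linear networks: A high-dimensional perspective," arXiv:2610.29864, 2026.

[8] G. Ben Arous, M. A. Erdogdu, N. M. Vural, and D. Wu, "Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws," arXiv:2508.03688, 2025.

[9] T. Ye and S. S. Du, "Global convergence of gradient descent for asymmetric low-rank matrix factorization," *NeurIPS*, 2021.

[10] L. Jiang, Y. Chen, and L. Ding, "Algorithmic regularization in model-free overparametrized asymmetric matrix factorization," arXiv:2203.02839, 2022.

[11] J. Jin, Z. Li, K. Lyu, S. S. Du, and J. D. Lee, "Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing," *ICML*, 2023.

[12] Z. Tu, S. Aranguri, and A. Jacot, "Mixed dynamics in linear networks: Unifying the lazy and active regimes," *NeurIPS*, 2024.

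[13] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.

[14] E. J. Hu et al., "LoRA: Low-rank adaptation of large language models," *ICLR*, 2022.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] W.-Y. Yan, U. Helmke, and J. B. Moore, "Global analysis of Oja's flow for neural networks," *IEEE Transactions on Neural Networks*, vol. 5, 1994.

[17] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *Journal of Multivariate Analysis*, vol. 111, 2012.
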